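# SHARP COMPLEXITY EXPONENTS FOR RESTARTED THREE-TERM CONJUGATE GRADIENT ALGORITHMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Andrei's accelerated three-term conjugate gradient algorithm TTSCAL is studied for nonconvex functions that are bounded below and have Lipschitz continuous gradient and Hessian. Two safeguards and a restart with slowly growing period are added. In each fixed dimension $n$, and for every Wolfe line search with decrease parameter at most $1/8$, the algorithm reaches a gradient norm below $\varepsilon$ in $O(\varepsilon^{-5/3})$ iterations, up to a power of $\log(1/\varepsilon)$. With the Dai–Yuan coefficients and without Powell's restart test, the exponent becomes $3/2$. Both exponents are sharp, for $n\ge3$ and $n\ge2$ respectively. They lie below the exponent $2$ published for conjugate gradient algorithms and below the optimal dimension-free exponent $7/4$ of first-order methods. No Lipschitz constant or target accuracy is used. The power of the logarithm grows linearly with $n$.*

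**Keywords:** Unconstrained optimization, Three-term conjugate gradient algorithms, Wolfe line search, Restart, Worst-case complexity

## 1. Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and bounded below. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A three-term conjugate gradient algorithm has the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k,\qquad d_0=-g_0, \tag{1.3}$$

with steps satisfying the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^Td_k, \tag{1.4}$$

$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{1.5}$$

Throughout, $0<\rho\le1/8$ and $\rho<\sigma<1$.

Andrei [2] obtained $a_k$ and $b_k$ from a two-parameter quadratic model. Together with his acceleration step [1] and Powell's restart test [20], they define the algorithm TTSCAL. For general functions, Theorem 4.2 of [2] states that $\liminf\|g_k\|=0$ if the directions are descent directions and $y_k^Ts_k\ge\tau>0$ for all $k$. It gives no rate. Its hypothesis is also severe, since strong Wolfe steps make $\sum y_k^Ts_k$ finite. Some safeguard is needed to remove this hypothesis: with exact searches the direction is that of Hestenes and Stiefel, which can fail [21].

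Later restarted conjugate gradient algorithms reach $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations, the order of steepest descent. See Chan-Renous-Legoubin and Royer [5], Neumaier, Kimiaei and Azmi [18], and Mohammad et al. [16]. We know of no published improvement of this order for nonlinear conjugate gradient algorithms on nonconvex functions. For convex functions, Karimi and Vavasis [12] obtain optimal rates by switching to accelerated gradient steps, and Das Gupta et al. [9] analyze the classical formulas.

When the Hessian is also Lipschitz continuous, momentum methods attain the exponent $7/4$ [3, 14, 15]. Zhou [23] proved that it is optimal for deterministic first-order methods in unrestricted dimension. The exponent $3/2$ is attained by Newton-type methods, which work with the Hessian, its products with vectors, or finite-difference approximations [4, 17, 22]. That a cycle of conjugate gradient steps acts like a Newton step is known near a nondegenerate minimizer, by Cohen's theorem [6].

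We prove a global counterpart of that theorem. In fixed dimension, with suitable periodic restarts, the exact complexity exponent is $5/3$ for TTSCAL and $3/2$ for the Dai–Yuan coefficients [8]. Section 2 describes the directions and Section 3 the algorithm. Section 4 proves the upper bounds, for uniformly convex and for general functions. Section 5 proves the matching lower bounds.

## 2. The search directions

Let $c_k=y_k^Ts_k/(\|y_k\|\|s_k\|)$. With $\omega=1$, formulas (2.11) and (2.12) of [2] simplify to

$$a_k=\frac{y_k^Tg_{k+1}}{y_k^Ts_k}-(2-c_k^2)\frac{s_k^Tg_{k+1}}{y_k^Ts_k},\qquad b_k=(1-c_k^2)\frac{s_k^Tg_{k+1}}{\|y_k\|^2}. \tag{TT}$$

The Dai–Yuan rule is

$$a_k=\frac{\|g_{k+1}\|^2}{y_k^Ts_k},\qquad b_k=0. \tag{DY}$$

For a descent direction $d_k$ and a step satisfying (1.5), put

$$h_k=-\frac1{g_k^Td_k},\qquad p_k=-h_kd_k,\qquad t_k=-g_k^Ts_k,\qquad r_k=g_{k+1}^Tp_k.$$

Then

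$$g_k^Tp_k=1,\qquad s_k=-t_kp_k,\qquad r_k\le\sigma,\qquad y_k^Ts_k=t_k(1-r_k)>0. \tag{2.1}$$

**Proposition 2.1.** *Rule* (TT) *gives $y_k^Td_{k+1}=t_kr_k$ and, for some vector $v_{k+1}$,*

$$-d_{k+1}=v_{k+1}+\frac{y_k^Tg_{k+1}}{1-r_k}\,p_k,\qquad \|v_{k+1}-g_{k+1}\|\le\frac{2|r_k|}{1-r_k}\,t_k\|p_k\|. \tag{2.2}$$

**Proof.** Substitution gives $y_k^Td_{k+1}=-s_k^Tg_{k+1}=t_kr_k$, the conjugacy condition of [2]. For (2.2) take

$$v_{k+1}=g_{k+1}+\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\Big[s_k+(1-c_k^2)\Big(s_k-\frac{y_k^Ts_k}{\|y_k\|^2}y_k\Big)\Big].$$

The bracket has norm at most $2\|s_k\|$. ■

**Proposition 2.2.** *If $g_{k+1}\ne0$, rule* (DY) *gives a descent direction, and*

$$h_{k+1}\|g_{k+1}\|^2=1-r_k,\qquad p_{k+1}=p_k+h_{k+1}g_{k+1}.$$

**Proof.** By (2.1), $-d_{k+1}=g_{k+1}+\|g_{k+1}\|^2p_k/(1-r_k)$. Its scalar product with $g_{k+1}$ is $\|g_{k+1}\|^2/(1-r_k)$. ■

## 3. Restarted TTSCAL algorithm

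*Step 1.* Choose $x_0$, a period $K$ and one of the rules (TT), (DY). Set $d_0=-g_0$ and $k=0$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Find any $\bar\alpha_k>0$ satisfying (1.4) and (1.5). Set $z=x_k+\bar\alpha_kd_k$.

*Step 4 (acceleration).* Compute

$$\xi_k=\frac{-g_k^Td_k}{(\nabla f(z)-g_k)^Td_k},\qquad \hat x=x_k+\xi_k\bar\alpha_kd_k.$$

Set $x_{k+1}=\hat x$ if

$$f(\hat x)\le f(x_k)+\rho\max\{1,\xi_k\}\bar\alpha_kg_k^Td_k,\qquad \nabla f(\hat x)^Td_k\ge\sigma g_k^Td_k. \tag{3.1}$$

Otherwise set $x_{k+1}=z$.

*Step 5.* Compute $d_{k+1}$ from (1.3).

*Step 6 (rule* (TT) *only).* If $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$ or $g_{k+1}^Td_{k+1}\ge0$, set $d_{k+1}=-g_{k+1}$.

*Step 7.* If $K$ divides $k+1$, set $d_{k+1}=-g_{k+1}$. Increase $k$ by one and go to Step 2.

With rule (TT), the only additions to [2] are the test (3.1), the descent test in Step 6, and the periodic restart. Every accepted step satisfies the Wolfe conditions. With $\bar t_k=-\bar\alpha_kg_k^Td_k$, we have

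$$0<\xi_k\le\frac1{1-\sigma},\qquad f(x_k)-f(x_{k+1})\ge\rho\max\{t_k,\bar t_k\}. \tag{3.2}$$

A *cycle* consists of the $K$ iterations beginning at a multiple of $K$.

The *growing-period version* runs in stages $j=1,2,\dots$. Stage $j$ restarts the algorithm from the current point and performs $2^j$ iterations with $K=2j^{n+1}$.

## 4. Convergence analysis

Let $S=\{x:f(x)\le f(x_0)\}$. Assume that:

(i) *$f^*=\inf f$ is finite and $f(x_0)-f^*\le\Delta$, where $\Delta>0$.*

(ii) *On an open convex set containing all points $x+u(x'-x)$ with $x,x'\in S$ and $0\le u\le1/(1-\sigma)$, the Hessian exists, has norm at most $L$, and is Lipschitz continuous with constant $M>0$.*

(iii) *For each $x\in S$, the positive eigenvalues of $\nabla^2f(x)$ can be covered by $m\ge1$ intervals of the form $[\nu,2\nu]$.*

Assumptions (i) and (ii) hold whenever $f\in C^3(R^n)$ and $S$ is bounded. Assumption (iii) always holds with $m=n$.

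The first proposition is a form of finite termination that survives errors in the gradients. Perturbed Lanczos and conjugate gradient recurrences were studied by Paige [19] and Greenbaum [10]. Bounds with one logarithmic factor per eigenvalue cluster appear in Kelner et al. [13]. The comparison in Part 2 below is modelled on the Thouless formula for Jacobi matrices, as used by Craig and Simon [7]. No result from these papers is needed.

**Proposition 4.1.** *Let $H$ be symmetric positive semidefinite, with its positive eigenvalues covered by $m\ge1$ intervals $[\nu,2\nu]$. Let $K\ge25$, $\eta=K^{-3}$ and $p_{-1}=0$. Suppose that vectors $v_k,p_k,e_k$ and positive numbers $h_k,t_k$ satisfy, for $0\le k<K$,*

$$p_k=p_{k-1}+h_kv_k,\qquad v_{k+1}=v_k-t_kHp_k+e_k, \tag{4.1}$$

$$|v_k^Tp_k-1|\le\eta,\qquad |v_{k+1}^Tp_k|\le\eta,\qquad \|e_k\|\|p_k\|\le\eta. \tag{4.2}$$

*If $\Gamma\ge3$ and $\Gamma\ge\|H\|\big(\sum t_k\big)\big(\sum h_k\big)$, then $K\le(2000\log\Gamma)^m$.*

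**Proof.** Put $\Sigma_t=\sum t_k$, $\Sigma_h=\sum h_k$ and $\Lambda=\log\Gamma\ge1$. From (4.1), (4.2) and $\|p_k\|^2-\|p_{k-1}\|^2=h_kv_k^T(p_k+p_{k-1})$ we get

$$\sum_{j\le k}h_j\le2\|p_k\|^2,\qquad t_kp_k^THp_k\ge1-3\eta. \tag{4.3}$$

Since $\|p_0\|^2\le(1+\eta)h_0$, the second inequality at $k=0$ gives $\Sigma_h/h_0\le2\Gamma$.

For $\zeta>0$ define

$$X_0=1,\quad Y_{-1}=0,\quad Y_k=Y_{k-1}+h_kX_k,\quad X_{k+1}=X_k+\zeta t_kY_k,$$

and let $F(\zeta)=\log X_K\ge0$. The $X_k$ increase, so $Y_k\le X_k\sum_{j\le k}h_j$. Hence

$$F(\zeta)\le\zeta\Sigma_t\Sigma_h. \tag{4.4}$$

*Part 1: two approximate identities.* Fix $\zeta$ and put $P=\zeta(H+\zeta I)^{-1}$. Then $0\preceq P\preceq I$ and $HP=\zeta(I-P)$.

Follow a state $(v,p,X,Y)$ from $(v_0,p_0,X_0,Y_0)$ to $(v_K,p_{K-1},X_K,Y_{K-1})$. It changes alternately by a *$t$-move*, which updates $v$ and $X$, and an *$h$-move*, which updates $p$ and $Y$. A prime marks a value after a move. For each state set

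$$w=Y/X,\qquad A=v^TPv,\qquad B=v^TPp,\qquad C=p^T(I-P)p,$$

$$D_1=Aw-B,\qquad D_2=C/w-(1-B),\qquad D=\max\{|D_1|,|D_2|\}.$$

We show by induction that every state satisfies

$$D\le\bar D:=11K\eta. \tag{4.5}$$

Initially $D_1=0$ and $D_2=v_0^Tp_0-1$, so $D\le\eta$.

In an $h$-move write $v^T(p+p')=1+\eta_1$, where $|\eta_1|\le2\eta$. Then

$$w'=w+h,\qquad B'=B+hA,\qquad C'=C+h(1+\eta_1-B-B').$$

It follows that

$$D_1'=D_1,\qquad w'D_2'=wD_2+h(D_1+\eta_1).$$

Thus $D'\le D+2\eta$.

In a $t$-move, first update $X$ and replace $v$ by $\hat v=v-tHp$. Hats mark the resulting values. Write $p^T(v+\hat v)=1+\eta_2$, where $|\eta_2|\le3\eta$. Then

$$\frac1{w'}=\frac1w+\zeta t,\qquad \hat B=B-\zeta tC,\qquad \hat A=A-\zeta t(1+\eta_2-B-\hat B).$$

It follows that

$$\hat D_2=D_2,\qquad \frac{\hat D_1}{w'}=\frac{D_1}w+\zeta t(D_2-\eta_2).$$

Thus $\hat D\le D+3\eta$.

Now add the error $e$. This changes $\hat B$ by at most $\eta$. By (4.3), $\|e\|^2w'\le2\eta^2$. By the induction hypothesis,

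$$\hat Aw'\le\hat Aw'+C/w'=1+\hat D_1+\hat D_2\le2.$$

Therefore

$$|A'-\hat A|w'\le2\sqrt{\hat Aw'}\,\|e\|\sqrt{w'}+\|e\|^2w'\le5\eta.$$

A complete $t$-move thus increases $D$ by at most $9\eta$. There are $K$ such moves and $K-1$ $h$-moves, which proves (4.5). Since $A,C\ge0$, we also have $-\bar D\le B\le1+\bar D$.

*Part 2: comparison with the spectrum.* Put

$$N_X=\zeta\,\partial_\zeta\log X,\qquad N_Y=\zeta\,\partial_\zeta\log Y,\qquad G=N_X-N_Y,\qquad V=N_X-BG.$$

All four quantities vanish initially.

In a $t$-move, with $\beta=\zeta tw'\in[0,1]$, both $N_X$ and $G$ increase by $\beta(1-G)$. In an $h$-move, with $\beta=h/w'\in[0,1]$, $N_X$ is unchanged and $G'=(1-\beta)G$. Hence $0\le G\le1$ throughout.

In an $h$-move, $B'-B=hA=\beta(B'+D_1')$, so $V'-V=-\beta GD_1'$. In a $t$-move,

$$V'-V=(1-G)\,\beta(1-B')+G\,(B-B').$$

Here $\beta(1-B')=\zeta tC-\beta D_2'$ and $|B-B'-\zeta tC|\le\eta$. Thus $|V'-V-\zeta tC|\le\bar D$.

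In the last state $N_X=\zeta\,dF/d\zeta$. Summing over the moves gives

$$\Big|\zeta\frac{dF}{d\zeta}-\mathcal N(\zeta)\Big|\le2K\bar D+1+\bar D\le2, \tag{4.6}$$

where

$$\mathcal N(\zeta)=\sum_kt_kp_k^THPp_k=\sum_{\lambda>0}W_\lambda\frac{\zeta}{\lambda+\zeta},\qquad W_\lambda=\lambda\sum_kt_k\|\Pi_\lambda p_k\|^2.$$

Here $\lambda$ runs over the distinct positive eigenvalues of $H$, and $\Pi_\lambda$ is the corresponding projector. By (4.3),

$$\sum_\lambda W_\lambda\ge K-1. \tag{4.7}$$

*Part 3: growth of $F$.* Let $q=32$, and let $X^*,Y^*$ be the scalar sequences for the parameter $q^2\zeta$. The number $\varrho=\max\{X^*/X,\ qY^*/Y\}$ is initially $q$. In the two moves, Bernoulli's inequality gives respectively

$$(X^*)'\le\varrho(X+q\zeta tY)\le\varrho X(X'/X)^q,$$

$$q(Y^*)'\le\varrho(Y+qhX)\le\varrho Y(Y'/Y)^q.$$

The final value of $\varrho$ is therefore at most $q(X_KY_{K-1}/h_0)^{q-1}\le q(2\Gamma X_K^2)^{q-1}$. Taking logarithms,

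$$F(1024\zeta)\le64F(\zeta)+64\Lambda. \tag{4.8}$$

*Part 4: induction over the spectrum.* Let $\nu$ be a positive eigenvalue and $W_<=\sum_{\lambda<\nu}W_\lambda$. For $\zeta\le\nu$,

$$\mathcal N(\zeta)\le W_<+2(\zeta/\nu)\mathcal N(\nu).$$

By (4.4), $F(\zeta/\Gamma)\le1$. Integrating the upper bound on $dF/d\zeta$ from (4.6) over $[\zeta/\Gamma,\zeta]$ gives

$$F(\zeta)\le1+(W_<+2)\Lambda+2(\zeta/\nu)\mathcal N(\nu). \tag{4.9}$$

The polynomial $X_K$ has nonnegative coefficients, so $F$ is increasing and convex as a function of $\log\zeta$. Hence $\nu\,(dF/d\zeta)(\nu)\le F(4\nu)$. Use (4.6) at $\nu$, and then (4.8) and (4.9) at $\zeta=\nu/256$:

$$\mathcal N(\nu)\le2+F(4\nu)\le258\Lambda(1+W_<)+\tfrac12\mathcal N(\nu).$$

Consequently,

$$1+\sum_{\lambda\le2\nu}W_\lambda\le1+3\mathcal N(\nu)\le2000\Lambda(1+W_<).$$

Apply this first to the smallest positive eigenvalue $\nu$, then to the smallest eigenvalue exceeding $2\nu$, and so on. At most $m$ applications exhaust the spectrum. Now (4.7) gives the result. ■

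We return to the algorithm. Define

$$E(\varepsilon)=\begin{cases}\max\{M^{1/2}\varepsilon^{-3/2},\ (M(1+L))^{1/3}\varepsilon^{-5/3}\}&\text{for (TT)},\\ M^{1/2}\varepsilon^{-3/2}&\text{for (DY)},\end{cases}$$

$$T=K^{12},\qquad \theta=K^{-12},\qquad \delta=K^{-9}/E(\varepsilon).$$

From now on $K\ge K_0$, where $K_0\ge25$ is sufficiently large and depends only on $\sigma$. In the next two proofs the constants in $O(\cdot)$ also depend only on $\sigma$.

We show that a small decrease forces the algorithm to behave like perturbed linear conjugate gradients. Localizing in this way, and then treating the eigenspaces of one Hessian separately, follows the analysis of momentum methods in [11, 14].

**Proposition 4.2.** *Suppose that* (i) *and* (ii) *hold, that $\|g_k\|\ge\varepsilon$ for $0\le k\le T$, and that $f(x_0)-f(x_T)\le\rho\delta$. Put $H=\nabla^2f(x_0)$ and $q_k=g_0+H(x_k-x_0)$. Then, up to index $T$, restarts occur only at multiples of $K$, and there are $v_k,\kappa_k$ with*

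$$p_k=\kappa_kp_{k-1}+h_kv_k,\qquad \big|h_k\|g_k\|^2-1\big|\le\theta, \tag{4.10}$$

$$\|v_k-g_k\|\le\theta\varepsilon,\qquad \|g_k-q_k\|\le\theta\varepsilon,\qquad |r_{k-1}|\le\theta\ \ (k\ge1). \tag{4.11}$$

*If $K$ divides $k$, then $\kappa_k=0$ and $v_k=g_k$. Otherwise $|\kappa_k-1|\le\theta$.*

**Proof.** The assertions hold at $k=0$. Suppose that they, and the sharper estimates derived below, have been established up to $k<T$. Expanding (4.10) back to the last restart gives, for $j\le k$,

$$\|p_j\|\le2K/\gamma, \tag{4.12}$$

where $\gamma$ is any lower bound for the gradient norms in the cycle containing $j$. In particular $\|p_j\|\le\bar p:=2K/\varepsilon$.

By (3.2), $\sum_{j<T}\max\{t_j,\bar t_j\}\le\delta$. Hence $x_0,\dots,x_k$ and the current points $z,\hat x$ lie within distance $R=\delta\bar p/(1-\sigma)$ of $x_0$. On their convex hull,

$$\|\nabla f(x)-g_0-H(x-x_0)\|\le MR^2/2. \tag{4.13}$$

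Put

$$\theta_1=\frac{MR^2\bar p}{1-\sigma}=O(K^{-15}).$$

Then (4.13) gives $\|g_{k+1}-q_{k+1}\|\le\theta\varepsilon$.

*The accelerated point is accepted.* Let $\psi(t)=p_k^T\nabla f(x_k-tp_k)$ and $\hat t=\xi_k\bar t_k$. The affine interpolant of $\psi$ at $0$ and $\bar t_k$ is $1-t/\hat t$. By (4.13), $\psi$ is within $MR^2\bar p/2$ of an affine function. At $t=u\bar t_k$, interpolation multiplies this error by at most $1+|1-u|+u$. Therefore

$$|\psi(t)-(1-t/\hat t)|\le\theta_1\qquad(0\le t\le\max\{\bar t_k,\hat t\}).$$

Integrating, and using $f(z)\le f(x_k)$, we obtain

$$\bar t_k\le2(1+\theta_1)\hat t,\qquad f(x_k)-f(\hat x)\ge(\tfrac12-\theta_1)\hat t.$$

Since $\rho\le1/8$ and $\theta_1\le\min\{\sigma,1/5\}$, the test (3.1) holds. Thus $x_{k+1}=\hat x$ and $|r_k|\le\theta_1$.

This completes the induction step if $K$ divides $k+1$. By Proposition 2.2, it also completes the step for (DY).

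*Rule* (TT). Put $\theta_2=\theta_1(1+L)\delta/\varepsilon^2=O(K^{-24})$. By (2.2),

$$\|v_{k+1}-g_{k+1}\|\le8K\theta_2\varepsilon. \tag{4.14}$$

Let $H_j=\int_0^1\nabla^2f(x_j+us_j)\,du$. Then

$$y_j=-t_jH_jp_j,\qquad t_jp_j^TH_jp_j=1-r_j>0. \tag{4.15}$$

We claim that

$$|g_{k+1}^Tv_k|\le30\theta_2\varepsilon^2. \tag{4.16}$$

If $K$ divides $k$, then (4.15) gives $\|g_k\|^2\le2Lt_k$. Since $g_{k+1}^Tv_k=r_k\|g_k\|^2$, the claim follows.

Otherwise, Proposition 2.1 gives $p_k^TH_{k-1}p_{k-1}=h_kr_{k-1}$. Moreover,

$$t_k\|H_k-H_{k-1}\|\bar p^2\le2MR\delta\bar p^2\le2\theta_1.$$

Expand the quadratic form of $H_{k-1}$ at $h_kv_k=p_k-\kappa_kp_{k-1}$ and drop the positive term in $p_{k-1}$. This gives

$$p_k^TH_{k-1}p_k\le Lh_k^2\|v_k\|^2+2\kappa_kh_k|r_{k-1}|\le2(1+L)h_k.$$

Hence $1-r_k\le2(1+L)t_kh_k+2\theta_1$, and so $1/h_k\le4(1+L)\delta$. Next,

$$|g_{k+1}^Tp_{k-1}|=|r_{k-1}-t_kp_{k-1}^TH_kp_k|\le(3+t_kh_k)\theta_1.$$

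Since $h_kg_{k+1}^Tv_k=r_k-\kappa_kg_{k+1}^Tp_{k-1}$, we get $|g_{k+1}^Tv_k|\le(7/h_k+2t_k)\theta_1$. This proves (4.16).

By (4.16), and (4.14) at the preceding index,

$$|g_{k+1}^Tg_k|\le(30+8K)\theta_2\|g_{k+1}\|^2.$$

Thus Powell's test does not fire. Formula (2.2) now gives

$$-g_{k+1}^Td_{k+1}=(1+O(K^{-15}))\|g_{k+1}\|^2,\qquad \kappa_{k+1}=\frac{h_{k+1}y_k^Tg_{k+1}}{1-r_k}=1+O(K^{-15}).$$

The direction is a descent direction, and all assertions hold at $k+1$. ■

**Proposition 4.3.** *Suppose that* (i)–(iii) *hold and that*

$$K\ge K_0,\qquad K>(2000\log\Gamma)^m,\qquad\text{where }\ \Gamma=3+\frac{2KL\Delta}{\rho\varepsilon^2}. \tag{4.17}$$

*If $\|g_k\|\ge\varepsilon$ for $0\le k\le T$, then $f(x_0)-f(x_T)>\rho\delta$.*

**Proof.** Suppose not, so that Proposition 4.2 applies. Let $H_+$ be the positive part of $H$, and let $\Pi$ project onto the span of the eigenvectors with negative eigenvalues.

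*Every cycle changes the negative component.* Consider a cycle $k_0\le k<k_0+K$ with $k_0<T$. Let $\gamma\ge\varepsilon$ be its least gradient norm. We claim that some $k$ in the cycle satisfies

$$\|\Pi(q_{k+1}-q_k)\|>K^{-5}\gamma. \tag{4.18}$$

Put $\pi_k=\prod_{k_0<j\le k}\kappa_j=1+O(K\theta)$. The rescaled data $p_k/\pi_k$, $h_k/\pi_k$, $\pi_kt_k$ and $v_k$ satisfy (4.1) with the matrix $H_+$ and with errors

$$\|e_k\|\le\|\Pi(q_{k+1}-q_k)\|+4\theta\varepsilon.$$

By (2.1), (4.11) and (4.12), the first two quantities in (4.2) are $O(K\theta)$. If (4.18) fails throughout the cycle, the third is $O(K^{-4})$. Also, $\sum t_k\le\Delta/\rho$ and $h_k\le(1+\theta)/\varepsilon^2$ on the cycle, so the number $\Gamma$ in (4.17) is admissible. Proposition 4.1 then contradicts (4.17). This proves the claim.

*The negative component grows.* Use orthonormal eigenvector coordinates $i$ in the range of $\Pi$, with eigenvalues $\lambda_i<0$. Then

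$$q_{k+1,i}=q_{k,i}+t_k|\lambda_i|p_{k,i}.$$

Define

$$\chi_i=\max_{k\le T}|v_{k,i}-q_{k,i}|,\qquad u_{k,i}=\max\{|q_{k,i}|-\chi_i,\,0\}.$$

We have $\|u_k\|\le\|v_k\|$ and, by (4.11), $\|\chi\|\le2\theta\varepsilon\sqrt{T+1}=O(K^{-6})\varepsilon$.

Each $u_{k,i}$ is nondecreasing in $k$. Indeed, let $j$ be the first index with $u_{j,i}>0$, say with $q_{j,i}>\chi_i$. Then $v_{j,i}>0$. If $j>0$, then $q_{j,i}>q_{j-1,i}$, so $p_{j-1,i}>0$. If $j=0$, then $\kappa_j=0$. In both cases (4.10) gives $p_{j,i}>0$, so $q_{j+1,i}>q_{j,i}$. The same argument applies at every later index.

It follows that $|q_{k+1,i}-q_{k,i}|\le u_{k+1,i}-u_{k,i}+2\chi_i$. At an index satisfying (4.18), therefore, $\|u_{k+1}-u_k\|\ge K^{-5}\gamma/2$.

Put $Z_k=\varepsilon^2+\|u_k\|^2$. Throughout the cycle $\|u_{k_0}\|\le\|v_k\|\le2\|g_k\|$, so $Z_{k_0}\le5\gamma^2$. Since the coordinates of $u_k$ are nonnegative and nondecreasing,

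$$Z_{k_0+K}\ge Z_{k_0}+\tfrac14K^{-10}\gamma^2\ge\big(1+\tfrac1{20}K^{-10}\big)Z_{k_0}.$$

After $K^{11}-1$ cycles this yields $\log(Z_{T-K}/\varepsilon^2)\ge K/50$.

However, $k=T-K$ is a restart index. By (4.15), which holds for both rules,

$$\|u_k\|^2\le\|g_k\|^2\le2Lt_k\le2L\Delta/\rho.$$

Thus $Z_{T-K}/\varepsilon^2\le\Gamma$ and $K\le50\log\Gamma$, contradicting (4.17). ■

Proposition 4.3 can be applied from any iterate whose index is a multiple of $K$, with any upper bound $\Delta$ for the gap at that iterate.

For *uniformly convex functions*, one period of order $\log^m(3+L/\mu)$ serves for all accuracies.

**Theorem 4.1.** *Suppose that* (i)–(iii) *hold and that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ on $S$, as is the case when $f$ is uniformly convex with constant $\mu>0$. Let $K$ satisfy* (4.17) *with $\varepsilon^2=\mu\Delta$. Then, for $j=1,2,\dots$,*

$$f(x_k)-f^*\le2^{-j}\Delta\qquad\text{whenever}\qquad k\ge jK^{12}+\frac{10K^{21}}{\rho}\,\Delta\,E\big(\sqrt{\mu\Delta}\big).$$

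**Proof.** Put $\Delta_i=2^{-i}\Delta$ and $\varepsilon_i^2=\mu\Delta_i$. Condition (4.17) is the same for every pair $(\Delta_i,\varepsilon_i)$. While the gap exceeds $\Delta_i/2$, the gradient norm is at least $\varepsilon_i$. By Proposition 4.3, at most $1+K^9\Delta_iE(\varepsilon_i)/\rho$ blocks of $T$ iterations reduce the bound on the gap from $\Delta_i$ to $\Delta_{i+1}$. Finally, $\Delta_iE(\varepsilon_i)\le2^{-i/6}\Delta E(\varepsilon_0)$ and $\sum_{i\ge0}2^{-i/6}<10$. ■

The main result concerns *general nonlinear functions*.

**Theorem 4.2.** *Suppose that* (i)–(iii) *hold, $\varepsilon>0$, and $K$ satisfies* (4.17). *For every choice of the Wolfe steps, some iterate satisfies $\|g_k\|<\varepsilon$ with*

$$k\le K^{12}+\frac{K^{21}}{\rho}\,\Delta\,E(\varepsilon). \tag{4.19}$$

*Under* (i) *and* (ii) *alone, the growing-period version finds such an iterate within*

$$O\big(\varepsilon^{-5/3}\log^{21(n+1)}(1/\varepsilon)\big)\quad\text{iterations for (TT)},$$

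$$O\big(\varepsilon^{-3/2}\log^{21(n+1)}(1/\varepsilon)\big)\quad\text{iterations for (DY)},$$

*as $\varepsilon\to0$. The constants depend only on $n,L,M,\Delta,\rho,\sigma$.*

**Proof.** By Proposition 4.3, fewer than $\Delta/(\rho\delta)$ consecutive blocks of $T$ iterations can have all their gradient norms at least $\varepsilon$. This gives (4.19).

For the second assertion take $m=n$, and let $a=5/3$ or $a=3/2$ according to the rule. Let $j$ be the least integer with

$$2^j\ge C\varepsilon^{-a}\log^{21(n+1)}(1/\varepsilon),$$

where $C\ge1$ is a constant. For small $\varepsilon$ we have $\log(1/\varepsilon)\le j\le3\log(1/\varepsilon)$. In stage $j$, $K=2j^{n+1}$ and $\log\Gamma=O(j)$, so (4.17) holds for small $\varepsilon$. If $C$ is large enough, $2^j$ exceeds the right side of (4.19). The required iterate therefore appears by the end of stage $j$, within $2^{j+1}$ iterations in total. ■

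**Remark 4.1.** The Hessian is needed only for the rates. If $f$ is bounded below and its gradient is $L$-Lipschitz on $S$, each restart step lowers $f$ by at least $\rho(1-\sigma)\|g_k\|^2/L$. This standard estimate gives $\liminf\|g_k\|=0$ for both versions under the standing assumptions of [2], without the condition $y_k^Ts_k\ge\tau$.

## 5. Worst-case examples and discussions

Neither exponent in Theorem 4.2 can be lowered.

**Theorem 5.1.** *For every sufficiently small $\varepsilon>0$, and in each case below, there are a smooth function satisfying* (i) *and* (ii), *with $L,M,\Delta$ bounded by an absolute constant, and admissible Wolfe steps such that $\|g_k\|\ge\varepsilon$ for all $k\le N$:*

(a) *rule* (TT), *$n\ge3$, scheduled restarts at even indices only, and $N=\lfloor\varepsilon^{-5/3}\rfloor$;*

(b) *rule* (DY), *$n\ge2$, any prescribed restart indices, and $N=\lfloor\varepsilon^{-3/2}\rfloor$.*

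*Both cases include the growing-period version.*

**Proof.** We prescribe the iterates and gradients and then interpolate. Superscripts denote coordinates, and $f$ will not depend on unused ones.

Let $Q(x)=\varepsilon x^{(1)}+Q_0(x)$, where $Q_0\ge0$ is a quadratic form in the other coordinates with Hessian norm at most one. Let $\ell\le1$ and $N=\lfloor1/(\varepsilon\ell)\rfloor$. Suppose that

$$Q_0(x_0)=O(1),\qquad \ell/2\le x_k^{(1)}-x_{k+1}^{(1)}\le2\ell,\qquad \|g_k-\nabla Q(x_k)\|=O(\ell^2). \tag{5.1}$$

Fix a smooth function $\psi$ that equals one near the origin and is supported in the ball of radius $1/5$. Add to $Q$ the terms

$$\psi\big((x-x_k)/\ell\big)\,(g_k-\nabla Q(x_k))^T(x-x_k),\qquad 0\le k\le N.$$

Their supports are disjoint and their derivatives up to order three are $O(1)$. Flatten the linear term of $Q$ smoothly on the unit interval below $x_N^{(1)}$. The resulting $f$ has $L,M,\Delta=O(1)$, $f(x_k)=Q(x_k)$ and $\nabla f(x_k)=g_k$.

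In both constructions $g_{k+1}^Ts_k=0$, so (1.5) holds and $\xi_k=1$. It remains to check the directions, (5.1) and (1.4).

(a) Put $\phi=\varepsilon^{1/6}$, $\ell=\varepsilon^{2/3}$, $u=(1+\phi^2)/\sqrt{1-\phi^2}$ and

$$Q_0(x)=\tfrac12\phi^2(x^{(2)})^2+\tfrac12(x^{(3)})^2.$$

Prescribe

$$g_0=\varepsilon(1,u,\phi),\qquad s_0=-\ell(1+\phi^2)(1,u,\phi),$$

$$g_1=\varepsilon(1,0,-1/\phi),\qquad s_1=-\ell(1-\phi^2)\big(1,\sqrt{1-\phi^2},-\phi\big).$$

With $J=\operatorname{diag}(1,-1,-1)$, continue by $g_{k+2}=Jg_k$ and $s_{k+2}=Js_k$. Start from $x_0=\big(0,-\tfrac12(s_0+s_1)^{(2)},\varepsilon\phi\big)$. Then $x_{k+2}=Jx_k-(2\ell,0,0)$, so it suffices to check two steps.

We have $g_1^Tg_0=0$. There is no restart at index $1$, and (TT) gives

$$d_1=-g_1-\frac{1-\phi^2}{2\phi^2}g_0=-\varepsilon\,\frac{1+\phi^2}{2\phi^2}\big(1,\sqrt{1-\phi^2},-\phi\big).$$

This is a positive multiple of $s_1$, and $g_2^Td_1=0$. Since $g_2^Tg_1=2\varepsilon^2>0.2\|g_2\|^2$, Powell's test fires at index $2$.

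The vectors $g_k$ and $\nabla Q(x_k)$ agree in the first and third coordinates. In the second they differ by $O(\varepsilon\phi^2)=O(\ell^2)$. Thus (5.1) holds. For both steps,

$$Q(x_k)-Q(x_{k+1})=\varepsilon\ell(1+O(\phi^2)),\qquad t_k=2\varepsilon\ell(1+O(\phi^2)),$$

which gives (1.4).

(b) Work in the plane with $\ell=\varepsilon^{1/2}$, $Q_0=0$, $x_0=0$ and $g_0=\varepsilon(1,1)/\sqrt2$. We keep $\|p_k\|\ge1/\varepsilon$, and we keep the unsigned angle between $p_k$ and the first axis in $[\pi/8,3\pi/8]$. Always choose $g_{k+1}\perp p_k$.

At a restart, take $\|g_{k+1}\|=\varepsilon$. One of the two orientations gives an angle in the required range.

Otherwise take $\|g_{k+1}\|=3\varepsilon$. By Proposition 2.2, $p_k$ becomes longer and turns by at most $\arctan(1/3)<\pi/8$. Choose the orientation that turns it toward the angle $\pi/4$.

Finally choose the step so that $x^{(1)}$ decreases by $\ell$. Then $\|s_k\|\le3\ell$ and $t_k\le3\varepsilon\ell$, while $Q$ decreases by $\varepsilon\ell$. Hence (1.4) holds. Also $\|g_k-\nabla Q(x_k)\|\le4\ell^2$, so (5.1) holds. ■

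Example (a) explains the gap between the two rules. After a large drop in the gradient norm, a very small departure from a quadratic is enough to trigger Powell's test. Rule (DY) keeps the accumulated direction in that situation.

The bounds count iterations, not the evaluations inside a line search. The factor $K^{21}$ has not been optimized and is far too large to predict running times. In particular, the analysis does not cover the customary period $K=n$. The Newton-type methods of [4, 17, 22] have a much better dependence on the dimension, and we do not improve their oracle bounds. No numerical experiments are reported.

## 6. Conclusions

For functions that are bounded below and have Lipschitz gradient and Hessian, the safeguarded, growing-period TTSCAL algorithm has complexity exponent exactly $5/3$ in every fixed dimension $n\ge3$. With the Dai–Yuan rule the exponent is exactly $3/2$ for $n\ge2$. The upper bounds hold for arbitrary Wolfe steps with $\rho\le1/8$, and they need neither convexity nor a uniform lower bound on $y_k^Ts_k$. Whether the same exponents can be reached with a period polynomial in $n$ and $\log(1/\varepsilon)$ is left open.
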